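# No finite set of classical-quantum channels certifies universality of linear codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear code that achieves the capacity of the binary symmetric channel has vanishing equivocation per bit on every classical symmetric binary-input channel of the same capacity. Channel duality suggests that, for quantum outputs, this channel and its dual might together play the same role. We show that no finite set of channels does, however large their output dimensions. Fix a rate $0<R<1$ and an exponent $\kappa>0$. Given any $N$ symmetric binary-input channels of capacity $R$ with finite-dimensional quantum outputs, some sequence of linear codes achieves capacity on all of them, yet leaves equivocation at least $cN^{-\kappa}$ per bit on another such channel of capacity at least $R+cN^{-\kappa}$. The constant $c>0$ is not explicit, but depends only on $R$ and $\kappa$. Conversely, for every $\eta>0$ some finite set certifies equivocation at most $\eta$ per bit on all such channels of capacity $R$. The number of test channels needed is therefore finite, but grows faster than every power of $1/\eta$.

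## 1 Introduction

Extremal channels make it possible to prove a coding theorem for a whole class by checking one case. Among classical symmetric binary-input channels of a given capacity, the binary symmetric channel (BSC) leaves the largest equivocation on every code [2, 3]. Renes [1, §4.4] proposes to combine this fact with channel duality. An optimal linear randomness extractor for the dual of the BSC yields a capacity-achieving code for the BSC, and so a code that is universal for classical channels.

Duality leads out of the classical channels, however, and one would like a similar reduction for classical-quantum (CQ) channels. There is a natural candidate. The BSC and its dual are extremal for trace distance and fidelity [1, §3.3]. Hirche and Reeb [4] used duality to show that the BSC is not always the worst CQ channel for the code $\{00,11\}$, and conjectured that one of these two channels always is.

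Here we show that for long codes neither this pair nor any other finite set suffices. If an equivocation of $\eta$ per bit is tolerated, finitely many channels do suffice, but their number is superpolynomial in $1/\eta$. Both statements hold at every rate in $(0,1)$, for symmetric binary-input channels with no bound on the finite output dimension.

The next section fixes notation and recalls what is needed from duality. Section 3 expands the capacity in traces of powers of the dual outputs. Its main result, Proposition 1, is that a channel which is nearly worst for long repetition codes can be deformed in many independent ways, all visible to single parity checks. Section 4 turns to codes. Proposition 2 converts a separation for one short code into a separation for capacity-achieving codes. The lower bound is Theorem 1, and the existence of finite approximate test sets is Theorem 2. Three analytic lemmas are proved in the appendices.

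## 2 Preliminaries

### 2.1 Mathematical setup

Throughout, a *channel* $W$ is a pair of density operators $\rho_0,\rho_1$ on a finite-dimensional space, exchanged by a unitary involution $U$. Put
$$\sigma=\tfrac12(\rho_0+\rho_1),\qquad \delta=\tfrac12(\rho_0-\rho_1),\qquad Z(W)=\operatorname{Tr}\sqrt{\rho_0}\sqrt{\rho_1}.$$
We call $Z(W)$ the affinity. The capacity in bits is $I(W)$, and $H(W)=1-I(W)$. Relative entropy is measured in nats, and $h$ is the binary entropy in bits. We fix $R\in(0,1)$ and write $\mathcal W_R$ for the set of channels of capacity $R$.

The variable convolution $W\circledast W'$ has outputs $\rho_x\otimes\rho'_x$. The check convolution $W\boxtimes W'$ has outputs $\sigma\otimes\sigma'\pm\delta\otimes\delta'$, and is a degraded version of each factor. By the chain rule,
$$H(W\circledast W')+H(W\boxtimes W')=H(W)+H(W').\tag{1}$$
For $0\le\lambda\le1$, let $W_\lambda$ have outputs $\sigma\pm\lambda\delta$. It is equivalent to $W\boxtimes\mathrm{BSC}(\frac{1-\lambda}2)$.

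To *reveal* or *erase* the input with probability $p$ is to replace $W$ with that probability by the perfect or the useless channel, telling the receiver when this happens. Both $I$ and $Z$ are affine under such mixtures.

For a binary linear code $C$ of length $n$, the *equivocation* $H(C|W)$ is the entropy of a uniform codeword given the outputs $B^n$. By symmetry it equals the entropy of a uniform word given $B^n$ and its syndrome, and likewise for the optimal error probability [1, §4.2]. A sequence of codes *achieves capacity* on $W$ if its lengths grow, its rates tend to $I(W)$, and its block error probability tends to zero.

For the repetition code of length $m$,
$$H(\mathrm{Rep}_m|W)\le\log_2\bigl(1+Z(W)^m\bigr),\qquad \lim_{m\to\infty}H(\mathrm{Rep}_m|W)^{1/m}=Z(W).\tag{2}$$
The inequality is [4, Theorem V.1]. The matching lower bound follows from the quantum Chernoff bound [5], since the equivocation is at least the error probability and, by symmetry, $\operatorname{Tr}\rho_0^s\rho_1^{1-s}$ is smallest at $s=\frac12$.

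We also use the Alicki–Fannes inequality [6]: changing a state by $\varepsilon\le\frac12$ in trace norm changes the conditional entropy of one bit by $O(\varepsilon\log\frac1\varepsilon)$, in any dimension.

### 2.2 Duality

The dual channel satisfies [1, Proposition 2, Theorems 1 and 2]
$$(W^\perp)^\perp\simeq W,\qquad (W\boxtimes W')^\perp\simeq W^\perp\circledast W'^\perp,\qquad I(W)+I(W^\perp)=1,\tag{3}$$
where $\simeq$ means that each channel is a degraded version of the other. Equivalent channels have the same affinity and the same equivocations. The dual of $\mathrm{BSC}(\frac{1-\lambda}2)$ has pure outputs of overlap $\lambda$, and thus affinity $\lambda^2$.

Let $\theta_0,\theta_1$ be the transposes of the outputs of $W^\perp$. The transposition affects none of the quantities we evaluate on $W^\perp$. Writing out the double dual shows that $W$ is equivalent to its *standard form*
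$$\rho_x=\Gamma_x\Gamma_x^*,\qquad \Gamma_x=\frac1{\sqrt2}\begin{pmatrix}\sqrt{\theta_0}\\(-1)^x\sqrt{\theta_1}\end{pmatrix}.\tag{4}$$

## 3 Capacity under check convolution

### 3.1 An expansion of the capacity

Write $\delta=\sigma^{1/2}T\sigma^{1/2}$ with $T$ a Hermitian contraction. On
$$\Omega_k=\Bigl\{z\in\mathbb C^{2k}:\operatorname{Re}z_i>0,\ \sum_i z_i=1\Bigr\}$$
define
$$f_W(z_1,\dots,z_{2k})=\operatorname{Tr}\,T\sigma^{z_1}\cdots T\sigma^{z_{2k}}.$$
These functions are holomorphic, and Hölder's inequality gives $|f_W|\le1$. They are multiplicative: $f_{W\boxtimes W'}=f_Wf_{W'}$. In standard form, $\sigma=\frac12(\theta_0\oplus\theta_1)$ and $T$ swaps the two blocks, so symmetry of the dual gives
$$f_W(z_1,\dots,z_{2k})=\operatorname{Tr}\,\theta_0^{z_1}\theta_1^{z_2}\cdots\theta_0^{z_{2k-1}}\theta_1^{z_{2k}}.\tag{5}$$

We abbreviate $f_W(z,1-z)$ to $f_W(z)$. Then $f_W(z)=f_W(1-z)$. Evaluating the trace in an eigenbasis of $\sigma$ shows that $t\mapsto f_W(\frac12+it)$ is real, even and positive definite.

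**Lemma 1.** *For $0\le\lambda\le1$,*
$$\ln2\cdot I(W_\lambda)=\sum_{k\ge1}\lambda^{2k}a_k(W),$$
*where the coefficients have the following properties.*

*(i) Each $a_k$ is nonnegative, convex in $(\sigma,\delta)$, and nonincreasing under degradation. The sequence $2k(2k-1)a_k$ is nonincreasing and at most $\|\delta\|_1$.*

*(ii) There are finite complex measures $\nu_k$ on $\{z\in\Omega_k:\operatorname{Re}z_i=\frac1{2k}\text{ for all }i\}$, independent of $W$, such that $a_k(W)=\int f_W\,d\nu_k$. In particular,*
$$a_1(W)=\frac\pi4\int_{\mathbb R}\frac{f_W(\frac12+it)}{\cosh^2\pi t}\,dt.\tag{6}$$

*Proof.* Frenkel's formula [7], in the form given in [8], reads
$$D(\rho\|\sigma)=\int_1^\infty\Bigl(\gamma^{-1}\operatorname{Tr}(\rho-\gamma\sigma)_++\gamma^{-2}\operatorname{Tr}(\sigma-\gamma\rho)_+\Bigr)d\gamma .$$
Take $\rho=\sigma+\lambda\delta$ and put $e(x)=\operatorname{Tr}(\delta-x\sigma)_+=\operatorname{Tr}(-\delta-x\sigma)_+$. Substitute $\gamma=1+\lambda x$ in the first term and $\gamma=(1-\lambda x)^{-1}$ in the second. This gives
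$$\ln2\cdot I(W_\lambda)=2\lambda^2\int_0^1\frac{e(x)\,dx}{1-\lambda^2x^2},\qquad a_k=2\int_0^1x^{2k-2}e(x)\,dx.$$
Convexity and monotonicity are inherited from $\operatorname{Tr}(\cdot)_+$. The function $e$ is convex and vanishes for $x\ge1$, so $e(x)=\frac12\int(y-x)_+\,d\mathsf m(y)$ for a positive measure $\mathsf m$ on $(0,1]$. Then $\int y\,d\mathsf m=\|\delta\|_1$ and $2k(2k-1)a_k=\int y^{2k}d\mathsf m$, proving (i).

The derivative of $\ln2\cdot I(W_\lambda)$ is $\operatorname{Tr}\delta(\ln(\sigma+\lambda\delta)-\ln\sigma)$. With $l=2k$, the resolvent expansion of the logarithm therefore gives
$$l\,a_k=\int_0^\infty\operatorname{Tr}\Bigl(T\frac{\sigma}{\sigma+u}\Bigr)^{l}du .$$
The function $b(y)=e^{(1-1/l)y}/(1+e^y)$ is a Schwartz function. For positive eigenvalues $s_1,\dots,s_l$ of $\sigma$, Fourier inversion gives
$$\int_0^\infty\prod_j\frac{s_j}{s_j+u}\,du=\prod_js_j^{1/l}\int_{\mathbb R}\prod_jb(\ln s_j-v)\,dv=c_l\int_{\sum t_j=0}\prod_j\hat b(t_j)\,s_j^{1/l+it_j}\,dt,$$
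with a normalizing constant $c_l$. This defines $\nu_k$. For $l=2$ and $y=\ln(s_1/s_2)$, the left side is $\sqrt{s_1s_2}$ times
$$\frac{y/2}{\sinh(y/2)}=\frac\pi2\int_{\mathbb R}\frac{e^{iyt}}{\cosh^2\pi t}\,dt,$$
which gives (6). ∎

Part (i) implies $I(W)\le\|\delta\|_1$. The affinity is at most the fidelity, so the Fuchs–van de Graaf inequality and (2) yield
$$2^{H(W)}-1\le Z(W)\le\sqrt{1-I(W)^2}.\tag{7}$$

### 3.2 Perturbations of a channel

Call a traceless Hermitian operator $Y$ *admissible* for $W$ if $-\rho_0\le Y\le\rho_0$. For $|t|\le1$, let $W+tY$ be the channel with outputs $\rho_0+tY$ and $U(\rho_0+tY)U$. Define
$$\phi_m(W)=\ln2\cdot I(W^{\boxtimes m}).$$
We write $\dot\phi_m(W;Y)$ and $\dot f_W$ for derivatives along $W+tY$ at $t=0$. They are linear in $Y$, and so are defined for multiples of admissible operators too.

The next two lemmas are proved in Appendix A. Their constants do not depend on the dimension.

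**Lemma 2.** *Let $Y$ be admissible for $W$.*

*(i) For $|t|\le\frac12$, the first two derivatives of $\phi_m(W+tY)$ and $H(\mathrm{Rep}_m|W+tY)$ are bounded in terms of $m$ alone.*

*(ii) If $s=\operatorname{Re}z\in(0,1)$, then*
$$|\dot f_W(z)|\le\frac{|\sin\pi z|}{\sin\pi s}\,\bigl(1-f_W(s)\bigr).$$

**Lemma 3.** *For any states $\rho_0,\rho_1$ and $\varepsilon>0$ there is an operator $K$ with $\|K\|\le\frac12\varepsilon^{-1/2}$ and*
$$\bigl\|\sqrt{\rho_0}\,K-\sqrt{\rho_1}\bigr\|_2^4\le\frac{3\pi}{\sqrt\varepsilon}\operatorname{Tr}\Bigl[\bigl(\sqrt{\rho_0+\varepsilon\rho_1}-\sqrt{\rho_0}\bigr)\sqrt{\rho_1}\Bigr].$$

We shall also need to recover information about $\dot f_W$ from the numbers $\dot\phi_m$. The tool is the following lemma, proved in Appendix B.

**Lemma 4.** *Let $F$ and $\psi$ be even holomorphic functions on the strip $|\operatorname{Im}t|<\frac12$. Suppose that $F$ is bounded, nonconstant and positive definite on $\mathbb R$, and that $\psi(t)=O(e^{-|t|})$ on every narrower strip. Suppose also that, for some $0<w<F(0)$,*
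$$\int_{\mathbb R}F(t)^m\psi(t)\,dt=O(w^m)\qquad(m\to\infty).$$
*Then $P=\{p\in\mathbb R:F(p)=F(0)\}$ is a discrete group, and $\sum_{p\in P}\psi(t+p)=0$ throughout the strip.*

### 3.3 Channels of nearly maximal affinity

Let $Z^*=\sup_{W\in\mathcal W_R}Z(W)$. By (7), $0<Z^*<1$. Any channel $V$ can be brought to capacity $R$ by revealing or erasing its input. For $\eta\ge0$ this gives
$$I(V)=R-\eta\ \Longrightarrow\ Z(V)\le Z^*+\frac{\eta}{1-R},\tag{8}$$
$$I(V)=R+\eta\ \Longrightarrow\ Z(V)\le Z^*-\eta(1-Z^*).\tag{9}$$

The tradeoff between $I$ and $Z$ is dual to the tradeoff between capacity and the error of the pretty good measurement, studied by Alrabiah and Guruswami [9]. They observed that weak bit-flip noise improves on the pure-state channel. We apply such noise both to a nearly optimal channel and to its dual.

**Proposition 1.** *For every $d\ge1$ there are $M$ and $\gamma>0$ with the following property. If $W\in\mathcal W_R$ is in standard form and $Z(W)\ge Z^*-\gamma$, then there are admissible $Y_1,\dots,Y_d$ such that the matrix $\bigl(\dot\phi_m(W;Y_i)\bigr)_{m\le M,\,i\le d}$ has a $d\times d$ minor of absolute value at least $\gamma$.*

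The idea is to consider the rescaling $\delta\mapsto\lambda\delta$. Its effect on the $\phi_m$ can be approximated by multiples of admissible perturbations, but cannot be matched exactly by any of them. Their effects must therefore span a space of infinite dimension.

*Proof.* Suppose the statement fails for some $d$. Taking $M=j$ and $\gamma=1/j$ gives a sequence of counterexamples $W^{(j)}$ with $Z(W^{(j)})\to Z^*$. We suppress the index $j$ and write $\lim$ for the limit along a fixed free ultrafilter. By Montel's theorem, locally uniformly bounded holomorphic functions then converge locally uniformly. Put
$$f(z)=\lim f_W(z),\qquad a_{k,m}=\lim a_k(W^{\boxtimes m}).$$

Let $\mathcal L\subset\mathbb R^{\mathbb N}$ consist of all vectors $\bigl(\lim\dot\phi_m(W;Y)\bigr)_{m\ge1}$, where $Y$ depends on $j$ and $Y/L$ is admissible for some $L>0$ independent of $j$. This is a vector space. Every $d\times d$ minor formed from its elements vanishes, so $\dim\mathcal L<d$. In particular, $\mathcal L$ is closed under coordinatewise limits.

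*Step 1: noise on the channel.* Let $\varepsilon>0$ be small and $\lambda=1-2\varepsilon$. Since $I(W_\lambda)\ge R-h(\varepsilon)$, operator monotonicity and (8) give
$$(1-\varepsilon)\operatorname{Tr}\sqrt{\rho_0+\varepsilon\rho_1}\sqrt{\rho_1}\le Z(W_\lambda)\le Z^*+\frac{h(\varepsilon)}{1-R}.$$
In the limit, the right side in Lemma 3 is thus $O(\sqrt\varepsilon\log\frac1\varepsilon)$. We obtain operators $K$ with
$$\|K\|\le\tfrac12\varepsilon^{-1/2},\qquad \lim\bigl\|\sqrt{\rho_0}K-\sqrt{\rho_1}\bigr\|_2=O(\varepsilon^{1/10}).\tag{10}$$

*Step 2: noise on the dual.* Let $0<\lambda<1$. By (3), the channel $V=((W^\perp)_\lambda)^\perp$ has
$$Z(V)=\lambda^2Z(W),\qquad I(V)=R+I(W^\perp)-I((W^\perp)_\lambda).$$
Hence (9) and convexity in $\lambda$ give
$$\lim\frac{d}{d\lambda}I((W^\perp)_\lambda)\le\lim\frac{I(W^\perp)-I((W^\perp)_\lambda)}{1-\lambda}\le\frac2{1-Z^*}.$$

Write $\theta_{x,\lambda}=\frac{1+\lambda}2\theta_x+\frac{1-\lambda}2\theta_{1-x}$. By symmetry, $D(\theta_{0,\lambda}\|\theta_{1,\lambda})$ is $2\lambda\ln2$ times the derivative above. Its limit is thus at most $J=4/(1-Z^*)$. Monotonicity of the Petz–Rényi divergence in its order gives
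$$\lim\operatorname{Tr}\theta_{0,\lambda}^{1-s}\theta_{1,\lambda}^{s}\ge e^{-Js}\qquad(0<s<1).$$

For positive $A,A'$ one has $\|A^s-A'^s\|_{1/s}\le\|A-A'\|_1^s$ [10]. Together with Hölder's inequality, this lets us send $\lambda\to1$ uniformly in $j$. By (5),
$$e^{-Js}\le f(s)\le1.\tag{11}$$
Also $f(\frac12)=\lim Z(W^\perp)$ lies strictly between $0$ and $1$ by (7). Thus $f$ is not constant.

*Step 3: the higher coefficients are exponentially smaller.* Using the polar decompositions of $\Gamma_0$ and $\Gamma_1$ in (4), we convert (10) into an operator $K'$ with the same norm bound and $\lim\|\Gamma_0K'-\Gamma_1\|_2=O(\varepsilon^{1/10})$. So $\sqrt{\theta_0}K'$ is close to $\sqrt{\theta_0}$, and $\sqrt{\theta_1}K'$ is close to $-\sqrt{\theta_1}$. It follows that
$$\lim\operatorname{Tr}\bigl([\sqrt{\theta_1},\sqrt{\theta_0}]K'\bigr)=2f(\tfrac12)+O(\varepsilon^{1/10}).$$
Fixing one small $\varepsilon$ shows that $\lim\|[\sqrt{\theta_0},\sqrt{\theta_1}]\|_1>0$.

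Put $\alpha=\theta_0^{1/4}$ and $\beta=\theta_1^{1/4}$, which have unit 4-norm. Expanding the commutators gives
$$\|[\alpha^2,\beta^2]\|_1\le4\|[\alpha,\beta]\|_2,\qquad \|[\alpha,\beta]\|_2^2=2f_W(\tfrac12)-2\operatorname{Tr}(\alpha\beta)^2.$$
We may therefore choose $w$ with $\lim\operatorname{Tr}(\alpha\beta)^2<w<f(\frac12)$.

On the support of $\nu_2$, Hölder's inequality applied to (5) gives $|f_W|\le\|\alpha^{1/2}\beta^{1/2}\|_4^4=\operatorname{Tr}(\alpha\beta)^2$. By multiplicativity and Lemma 1,
$$a_{k,m}=O(w^m/k^2)\qquad\text{uniformly for }k\ge2,\ m\ge1.\tag{12}$$

*Step 4: rescaling belongs to $\mathcal L$.* Define
$$\Phi_m(\lambda)=\lim\phi_m(W_\lambda)=\sum_k\lambda^{2km}a_{k,m}.$$
For $\lambda<1$ we have $\Phi_m'(\lambda)=\lim\dot\phi_m(W_\lambda;\delta)$. With $K$ as in (10), set
$$\rho'=\sqrt{\rho_0}KK^*\sqrt{\rho_0},\qquad Y_\varepsilon=\tfrac12\bigl((\operatorname{Tr}\rho')\rho_0-\rho'\bigr).$$
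Then $Y_\varepsilon$ is traceless, $\pm\varepsilon Y_\varepsilon\le\rho_0/8$, and $\lim\|Y_\varepsilon-\delta\|_1=O(\varepsilon^{1/10})$. We claim that
$$\lim\dot\phi_m(W;Y_\varepsilon)=\Phi_m'(\lambda)+O_m(\varepsilon^{1/20})\qquad\text{whenever }\varepsilon^6\le1-\lambda\le\varepsilon^3.\tag{13}$$

First change the base point. The operator $\varepsilon Y_\varepsilon$ is admissible for both $W$ and $W_\lambda$. By Alicki–Fannes, the functions $\phi_m(W+t\varepsilon Y_\varepsilon)$ and $\phi_m(W_\lambda+t\varepsilon Y_\varepsilon)$ differ uniformly by $O_m(\varepsilon^3\log\frac1\varepsilon)$. Their second derivatives are bounded, so their first derivatives at zero differ by $O_m$ of the square root of this quantity. Dividing by $\varepsilon$,
$$\dot\phi_m(W;Y_\varepsilon)-\dot\phi_m(W_\lambda;Y_\varepsilon)=O_m\Bigl(\sqrt{\varepsilon\log\tfrac1\varepsilon}\Bigr).$$

Next change the direction. Let $\bar\rho$ and $\bar\sigma$ be the first output and the mean output of $W_\lambda^{\boxtimes m}$. In the direction $Y_\varepsilon-\delta$, the derivative of $\phi_m$ is $\operatorname{Tr}\dot{\bar\rho}(\ln\bar\rho-\ln\bar\sigma)$, where $\|\dot{\bar\rho}\|_1\le m\|Y_\varepsilon-\delta\|_1$. Since $\varepsilon^6\bar\sigma\le\bar\rho\le2\bar\sigma$, the difference of logarithms has norm $O(\log\frac1\varepsilon)$. This proves (13).

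Apply (13) to $\varepsilon,\varepsilon^2,\varepsilon^4,\dots$ and sum the errors. It follows that $\Phi_m'(1)=2m\sum_kka_{k,m}$ is finite, and that
$$\Phi_m'(1)-\Phi_m'(\lambda)=O_m\bigl((1-\lambda)^{1/60}\bigr).\tag{14}$$
Moreover, $(\Phi'_m(1))_m$ is a coordinatewise limit of elements of $\mathcal L$, and so belongs to $\mathcal L$. Thus there are $L$ and a sequence $Y$, with $Y/L$ admissible, such that
$$\lim\dot\phi_m(W;Y)=\Phi'_m(1)\qquad\text{for every }m.\tag{15}$$

*Step 5: the contradiction.* We evaluate both sides of (15) for large $m$. Write $F(t)=f(\frac12+it)$.

Taking $m=1$ and $\lambda=1-1/k_0$ in (14) gives $\sum_{k>k_0}ka_{k,1}=O(k_0^{-1/60})$. Degradation gives $a_{k,m}\le a_{k,1}$. Choose $k_0=\lceil w^{-60m}\rceil$ and use (12) for $k\le k_0$. Then $\sum_{k\ge2}ka_{k,m}=O(mw^m)$, and by (6),
$$\frac{\Phi'_m(1)}m=\frac\pi4\int_{\mathbb R}\frac{2F(t)^m}{\cosh^2\pi t}\,dt+O(mw^m).\tag{16}$$

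For the other side, put $S=W^{\boxtimes(m-1)}$. The product rule shows that $\dot\phi_m(W;Y)/m$ is the derivative at zero of $\sum_ka_k((W+tY)\boxtimes S)$. The sum over $k\ge2$ is convex for $|t|\le1/L$ and lies between $0$ and $\sum_{k\ge2}a_k(S)$. Its derivative at zero is therefore at most $L\sum_{k\ge2}a_k(S)$ in absolute value.

Let $\dot f=\lim\dot f_W$, taken in the direction $Y$. Lemma 2(ii) justifies differentiating (6) and passing to the limit under the integral, so
$$\frac{\lim\dot\phi_m(W;Y)}m=\frac\pi4\int_{\mathbb R}\frac{F(t)^{m-1}\dot f(\frac12+it)}{\cosh^2\pi t}\,dt+O(w^m).\tag{17}$$

Set $g=2f-\dot f$ and $\psi(t)=g(\frac12+it)/\cosh^2\pi t$. By (15)–(17), Lemma 4 applies after a slight increase of $w$. It gives
$$\sum_{p\in P}\frac{g(s+ip)}{\sin^2\pi(s+ip)}=0\qquad(0<s<1).$$

Now let $s\to0$. By (11) and Lemma 2(ii), $f(s)\to1$ and $\dot f(s)\to0$. The term $p=0$ is thus asymptotic to $2/(\pi s)^2$. For the other terms we have
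$$|g(s+ip)|\le2+L\frac{|\sin\pi(s+ip)|}{\sin\pi s},\qquad|\sin\pi(s+ip)|\ge|\sinh\pi p|.$$
Since $P$ is a discrete group, they sum to $O(1/s)$ and cannot cancel the term $p=0$. ∎

## 4 Codes and test sets

### 4.1 From short codes to capacity-achieving codes

For a nonempty finite set $\mathcal T\subset\mathcal W_R$, define its *defect*
$$\Delta(\mathcal T)=\sup_{C,V}\ \frac1n\Bigl(H(C|V)-\max_{W\in\mathcal T}H(C|W)\Bigr),$$
where $C$ ranges over linear codes of all lengths $n$, and $V$ over $\mathcal W_R$.

By Fano's inequality, linear codes that achieve capacity on every member of $\mathcal T$ have limiting equivocation at most $\Delta(\mathcal T)$ per bit throughout $\mathcal W_R$. The next proposition shows that this guarantee is exact. Hassani, Kudekar, Mondelli and Urbanke [11, §3.2] use a similar two-stage construction, with repetition blocks, to determine what erasure capacity implies for other classical channels.

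**Proposition 2.** *Let $C_0$ be a linear code of length $n_0$, and let $V$ be any channel. There is a sequence of linear codes $C_n$, indexed by length, that achieves capacity on every member of $\mathcal T$ and satisfies*
$$\liminf_n\frac{H(C_n|V)}n\ge\frac1{n_0}\Bigl(H(C_0|V)-\max_{W\in\mathcal T}H(C_0|W)\Bigr).$$

*Proof.* We use compression with quantum side information [12, 13]. If $r>H(X|B)$, then $X^\ell$ can be recovered from $B^\ell$ and $\lceil r\ell\rceil$ uniformly random parities of $X^\ell$, with average error tending to zero. By Fano's inequality and discarding the surplus parities, if instead $r\le H(X|B)$, then $\lceil r\ell\rceil$ random parities have average entropy $r\ell-o(\ell)$ given $B^\ell$. By Markov's inequality, one choice of parities works for finitely many sources at once.

Put $r_2=\max_{W\in\mathcal T}H(C_0|W)$ and $r_1=n_0(1-R)-r_2\ge0$. For $W\in\mathcal T$, the syndrome of a uniform word has entropy $n_0(1-R)-H(C_0|W)\ge r_1$ given the outputs.

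Take $\ell$ blocks, and let $C'$ be the code defined by $\lceil r_1\ell\rceil$ suitable parities of their syndromes. By the chain rule,
$$H(C'|W)\le r_2\ell+o(\ell)\qquad(W\in\mathcal T).$$
Since $C'\supseteq C_0^\ell$, we also have $H(C'|V)\ge\ell H(C_0|V)$.

Now take many copies of $C'$ and impose $r_2\ell+o(\ell)$ further random checks per copy. The resulting code can be given arbitrarily small block error on every $W\in\mathcal T$. Its rate is at least $1-(r_1+r_2)/n_0-o(1)=R-o(1)$, and at most $R+o(1)$ by the converse to the coding theorem. Each check lowers the equivocation on $V$ by at most one bit. Letting $\ell\to\infty$ proves the claim. ∎

As a simple example, take $R=\frac12$. The BSC of this capacity has affinity about $0.626$, and its dual about $0.608$. The qubit channel $V$ with Bloch vectors $(\pm0.7,0,0.64)$ has
$$I(V)\approx0.507,\qquad Z(V)=1-\frac{0.49}{1+\sqrt{0.1004}}\approx0.628.$$
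By (2), a long repetition code has larger equivocation on $V$ than on either of the other two. Hence some linear codes achieve capacity on the BSC and on its dual, but fail on $V$.

Testing the equivocation of the dual code adds nothing to this framework. Indeed, [1, Theorem 3] gives
$$H(C^\perp|W^\perp)=H(C|W)+nI(W)-\dim C,$$
so at capacity a test of $C^\perp$ on $W^\perp$ is a test of $C$ on $W$.

### 4.2 The number of test channels

The lower bound is a volume argument, of the kind used to show that a polytope needs many vertices to approximate a smooth convex body.

**Theorem 1.** *For every $R\in(0,1)$ and $\kappa>0$ there is $c>0$ such that every set $\mathcal T\subset\mathcal W_R$ of $N\ge1$ channels satisfies*
$$\Delta(\mathcal T)\ge cN^{-\kappa}.$$
*Moreover, there are linear codes $C_n$ that achieve capacity on every member of $\mathcal T$, and a channel $V$, such that*
$$I(V)\ge R+cN^{-\kappa},\qquad\liminf_n\frac{H(C_n|V)}n\ge cN^{-\kappa}.$$

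By Fano's inequality, both the block error and the average bit error on $V$ stay bounded away from zero.

*Proof.* Choose an integer $d\ge2/\kappa$, and let $M$ and $\gamma<Z^*$ be given by Proposition 1 for $d+1$. All constants below depend only on $R$ and $d$. Put the members of $\mathcal T$ in standard form and write $\Delta=\Delta(\mathcal T)$. We may assume that $\Delta$ is below any prescribed positive constant.

Choose $V_0\in\mathcal W_R$ with $Z(V_0)>Z^*-\gamma$. By (2), there is $m_0$ such that
$$\xi=H(\mathrm{Rep}_{m_0}|V_0)-\log_2\bigl(1+(Z^*-\gamma)^{m_0}\bigr)>0.$$
For $\mu$ in the box $Q=[0,\xi/(2M)]^{M-1}$, define
$$G_\mu(W)=H(\mathrm{Rep}_{m_0}|W)+\sum_{m=2}^M\mu_mI(W^{\boxtimes m}).$$

On $\mathcal W_R$, the single parity check code of length $m$ has equivocation $m(1-R)-1+I(W^{\boxtimes m})$. For rational $\mu$, apply the definition of $\Delta$ to a direct sum of repetition and single parity check codes in the proportions $1:\mu_2:\dots:\mu_M$. This gives
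$$\sup_{V\in\mathcal W_R}G_\mu(V)-\max_{W\in\mathcal T}G_\mu(W)\le(m_0+M^2)\Delta,\tag{18}$$
and continuity extends the bound to all $\mu\in Q$.

Let $Q_W$ be the set of $\mu\in Q$ for which $W\in\mathcal T$ attains the maximum in (18). These $N$ sets cover $Q$. If $Z(W)<Z^*-\gamma$, then (2) gives $G_\mu(W)\le G_\mu(V_0)-\xi/2$, so $Q_W$ is empty for small $\Delta$.

Otherwise Proposition 1 applies to $W$. The set
$$\bigl\{(\dot\phi_m(W;Y))_{m\le M}:Y\text{ admissible}\bigr\}$$
is convex, symmetric, and bounded by Lemma 2. The bound on the minor therefore implies that it contains a centered $(d+1)$-dimensional ball of constant radius. Its section by $\dot\phi_1=0$ contains a $d$-dimensional ball of the same radius, spanning a subspace $E_W\subset\mathbb R^{M-1}$.

Let $Y$ be admissible with $\dot\phi_1(W;Y)=0$. Then $I(W+tY)=R+O(t^2)$. Revealing or erasing the input with probability $O(t^2)$ restores the capacity to $R$ and changes $G_\mu$ by $O(t^2)$. For $\mu\in Q_W$, Lemma 2 and (18) thus give
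$$t\,\dot G_\mu(W;Y)\le O(\Delta+t^2).$$
Optimizing over $t$ of either sign yields $|\dot G_\mu(W;Y)|=O(\sqrt\Delta)$.

Subtracting these bounds for $\mu,\mu'\in Q_W$ shows that the projection of $\mu-\mu'$ onto $E_W$ has length $O(\sqrt\Delta)$. Hence $Q_W$ has volume $O(\Delta^{d/2})$. Since these sets cover $Q$, the product $N\Delta^{d/2}$ is bounded below by a positive constant. This proves the first claim.

For the second, Proposition 2 gives codes and a channel in $\mathcal W_R$ with limiting equivocation at least $\Delta/2$ per bit. Reveal the input of this channel with probability $\Delta/4$. The capacity rises by $(1-R)\Delta/4$, and the equivocation per bit falls by at most $\Delta/4$. Decreasing $c$ completes the proof. ∎

### 4.3 Finite test sets for a fixed tolerance

The lower bound in Theorem 1 cannot be replaced by a constant. To see this, define the pseudometric
$$\operatorname{dist}(V,W)=\sup_C\frac1n\bigl|H(C|V)-H(C|W)\bigr|,$$
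with the supremum over linear codes of all lengths $n$. The next result is close in spirit to Ozawa's theorem that the subspaces of noncommutative $L_1$ of a given finite dimension form a compact set [14]. We give a direct proof from Lemma 1.

**Theorem 2.** *For every $R\in(0,1)$ and $\eta>0$, the set $\mathcal W_R$ has a finite $\eta$-net $\mathcal T$ for $\operatorname{dist}$. In particular, $\Delta(\mathcal T)\le\eta$.*

*Proof.* Let $V,W\in\mathcal W_R$, and replace $V$ by $W$ one coordinate at a time. For a uniform codeword $X^n$,
$$H(X^n|B^n)=H(X_i|B_iB_{\sim i})+H(X^n|X_iB_{\sim i}),\tag{19}$$
where $B_{\sim i}$ denotes the other outputs. Only the first term depends on the $i$th channel.

By linearity, either $X_i$ is constant, or it is uniform and $X_i\to B_{\sim i}$ is a symmetric channel $S$. In the latter case the first term changes from $H(V\circledast S)$ to $H(W\circledast S)$. So (1), Lemma 1 and $|f_S|\le1$ give, for every $k_0$,
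$$\ln2\cdot\operatorname{dist}(V,W)\le\ln 2\cdot\sup_S\bigl|I(V\boxtimes S)-I(W\boxtimes S)\bigr|\le\sum_{k\le k_0}\int|f_V-f_W|\,d|\nu_k|+\frac1{2k_0}.$$
By Montel's theorem and dominated convergence, the functions $f_W$ form a relatively compact subset of each $L^1(|\nu_k|)$. Taking $k_0$ large yields a finite net. ∎

The superpolynomial growth in Theorem 1 also excludes continuous families of tests with finitely many parameters.

**Corollary 1.** *Suppose that a nonempty family $\mathcal F\subset\mathcal W_R$ has $\varepsilon$-nets for $\operatorname{dist}$ of size at most $\varepsilon^{-p}$, for some $p>0$ and all small $\varepsilon$. Then some sequence of linear codes with limiting rate $R$ has equivocation $o(n)$ uniformly on $\mathcal F$, but $\Omega(n)$ on some $V\in\mathcal W_R$.*

*Proof.* Take $\kappa=1/(2p)$. For small $\varepsilon$, such a net has defect at least $c\sqrt\varepsilon>2\varepsilon$. Hence some $C_0$ and $V$ satisfy $H(C_0|V)\ge\sup_{W\in\mathcal F}H(C_0|W)+\varepsilon n_0$. Apply Proposition 2 with this $C_0$ and $V$ to successively finer nets in $\mathcal F$, choosing one sufficiently long code for each. ∎

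By (19) and Alicki–Fannes, outputs that differ by $\varepsilon$ in trace norm give $\operatorname{dist}=O(\varepsilon\log\frac1\varepsilon)$. The corollary thus covers every family whose outputs depend Hölder continuously on finitely many bounded real parameters.

## 5 Discussion

For classical symmetric channels, one test channel certifies universality exactly. For quantum outputs, Theorems 1 and 2 show that the least number $N(\eta)$ of channels with defect at most $\eta$ satisfies
$$N(\eta)<\infty,\qquad\lim_{\eta\to0}\frac{\log N(\eta)}{\log(1/\eta)}=\infty.$$
The reduction to the BSC used in [1] therefore cannot be extended to CQ channels by adding the dual of the BSC, or any other finite list. This does not prevent a particular code family from being universal, but a proof must use more than its performance on such a list. The result is also consistent with the Hirche–Reeb conjecture, which concerns length two, since our argument needs long repetition blocks.

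Two questions remain. Proposition 1 is proved by compactness, so it gives no explicit superpolynomial bound, and the actual growth of $N(\eta)$ is unknown. Also, Theorem 2 controls only the equivocation per bit. We do not know whether finitely many tests can guarantee vanishing error on every channel of capacity $R+\eta$.

## References

[1] J. M. Renes, "Duality of channels and codes", IEEE Trans. Inf. Theory 64, 577 (2018), arXiv:1701.05583.

[2] E. Şaşoğlu, *Polar Coding Theorems for Discrete Systems*, PhD thesis, EPFL (2011).

[3] Y. Geng, C. Nair, S. Shamai, and Z. V. Wang, "On broadcast channels with binary inputs and symmetric outputs", IEEE Trans. Inf. Theory 59, 6980 (2013).

[4] C. Hirche and D. Reeb, "Bounds on information combining with quantum side information", IEEE Trans. Inf. Theory 64, 4739 (2018), arXiv:1706.09752.

[5] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing", Ann. Statist. 37, 1040 (2009).

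[6] R. Alicki and M. Fannes, "Continuity of quantum conditional information", J. Phys. A 37, L55 (2004).

[7] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality", Quantum 7, 1102 (2023).

[8] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations", Commun. Math. Phys. 405, 208 (2024).

[9] O. Alrabiah and V. Guruswami, "Binary code rate bounds via classical–quantum channels", arXiv:2608.09347 (2026).

[10] T. Ando, "Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$", Math. Z. 197, 403 (1988).

[11] H. Hassani, S. Kudekar, M. Mondelli, and R. Urbanke, "A sharp Bhattacharyya entropy inequality for binary linear codes", arXiv:2612.21208 (2026).

[12] I. Devetak and A. Winter, "Classical data compression with quantum side information", Phys. Rev. A 68, 042301 (2003).

[13] J. M. Renes and R. Renner, "One-shot classical data compression with quantum side information and the distillation of common randomness or secret keys", IEEE Trans. Inf. Theory 58, 1985 (2012).

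[14] N. Ozawa, "On the set of finite-dimensional subspaces of preduals of von Neumann algebras", C. R. Acad. Sci. Paris Sér. I 331, 309 (2000).

## A Perturbation bounds

*Proof of Lemma 2.* We use twice that a nonnegative concave function $q$ on $[-1,1]$ satisfies $|q'(0)|\le q(0)$.

(i) Both quantities are affine functions of $H(X|B^m)_{\omega(t)}$, where $X$ is one bit and $\omega(t)$ is its joint state with $m$ channel outputs. For $|t|\le\frac12$, the support of $\omega$ is constant, and
$$\pm\omega'\le2m\,\omega,\qquad\pm\omega''\le4m^2\omega.$$
The conditional entropy of a classical bit is concave and lies in $[0,1]$. Its first derivatives in the directions $\omega'$ and $\omega''$ are therefore at most $2m$ and $4m^2$ in absolute value.

It remains to bound its Hessian in the direction $\omega'$. This is nonpositive, and it is at least the Hessian of $H(XB^m)$ because $-H(B^m)$ is convex. Write $\omega'=\sqrt\omega A\sqrt\omega$ with $\|A\|\le2m$. In nats, the latter Hessian is
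$$-\int_0^\infty\operatorname{Tr}\Bigl(A\frac\omega{\omega+u}\Bigr)^2du\ge-4m^2\int_0^\infty\operatorname{Tr}\Bigl(\frac\omega{\omega+u}\Bigr)^2du=-4m^2.$$

(ii) Work in an eigenbasis of $\sigma$ on its support, with eigenvalues $s_i$. For $u>0$ define
$$\chi(u)=(1+u)\sum_{i,j}\frac{|\delta_{ij}|^2}{s_i+us_j}=(1+u)\sup_A\Bigl(2\operatorname{Re}\operatorname{Tr}A^*\delta-\operatorname{Tr}A^*\sigma A-u\operatorname{Tr}A^*A\sigma\Bigr).$$
The second expression shows that $\chi(u)$ is convex along $W+tY$. The inequality between harmonic and arithmetic means gives
$$\chi(u)\le\sum_{i,j}|T_{ij}|^2\,\frac{s_j+us_i}{1+u}\le1.$$
Hence $|\dot\chi(u)|\le1-\chi(u)$. Finally,
$$1-f_W(z)=\frac{\sin\pi z}\pi\int_0^\infty\frac{u^{-z}}{1+u}\bigl(1-\chi(u)\bigr)du.$$
Differentiating under the integral and comparing with the same formula at $s=\operatorname{Re}z$ gives the bound. ∎

*Proof of Lemma 3.* Take
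$$K=\int_0^\infty\sqrt{\rho_0}\,e^{-u\rho_0}\sqrt{\rho_1}\,e^{-u\varepsilon\rho_1}\,du.$$
Cauchy–Schwarz in $u$ gives $\|K\|\le2^{-1/2}(2\varepsilon)^{-1/2}$.

Let $v$ be a unit eigenvector of $\rho_1$ with eigenvalue $r_v>0$. Put
$$b=\varepsilon r_v,\qquad q(u)=\langle v,(\rho_0+u)^{-1}v\rangle,\qquad\tau_v=b\,q(b)\in[0,1].$$
Then $(\sqrt{\rho_1}-\sqrt{\rho_0}K)v=\sqrt{r_v}\,b(\rho_0+b)^{-1}v$ has squared norm at most $r_v\tau_v$. The operator vanishes on the kernel of $\rho_1$. Summing over an eigenbasis and using Jensen's inequality,
$$\bigl\|\sqrt{\rho_0}K-\sqrt{\rho_1}\bigr\|_2^4\le\sum_vr_v\tau_v^2.\tag{20}$$

On the other hand, $\rho_0+\varepsilon\rho_1\ge\rho_0+b\,vv^*$. Operator monotonicity, the integral formula for the square root, and the resolvent formula for a rank-one perturbation give
$$\bigl\langle v,(\sqrt{\rho_0+\varepsilon\rho_1}-\sqrt{\rho_0})v\bigr\rangle\ge\frac1\pi\int_0^\infty\sqrt u\,\frac{b\,q(u)^2}{1+b\,q(u)}\,du\ge\frac1\pi\int_0^b\sqrt u\,\frac{\tau_v^2}{2b}\,du=\frac{\tau_v^2\sqrt{\varepsilon r_v}}{3\pi}.$$
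The second inequality uses $b\,q(u)\ge\tau_v$ for $u\le b$. Multiply by $\sqrt{r_v}$, sum over $v$, and compare with (20). ∎

## B The moment lemma

*Proof of Lemma 4.* On the real line $F$ is real, $|F|\le F(0)$, and $F''(0)<0$. Positive definiteness also gives
$$|F(t+p)-F(t)|^2\le2F(0)\bigl(F(0)-F(p)\bigr).\tag{21}$$
Thus $P$ is the group of real periods of $F$, and it is discrete. The difficulty is that $F$ may have other local maxima whose values approach $F(0)$. We show that maxima of different heights cannot cancel one another.

By (21) and Vitali's theorem, $F(p+\cdot)\to F$ locally uniformly on the strip as $F(p)\to F(0)$. Since the maximum at zero is nondegenerate, the following holds for $w_0\in(w,F(0))$ close enough to $F(0)$, with $r=\sqrt{F(0)-w_0}$.

Each component of $\{t\in\mathbb R:F(t)>w_0\}$ contains exactly one critical point $p_i$, and these points are uniformly separated. For each $i$ there is a holomorphic map $\tau_i$ from $|x|<2r$ into $|t-p_i|<\frac14$, real and increasing on the real axis, such that
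$$\tau_i(0)=p_i,\qquad F(\tau_i(x))=F(p_i)-x^2.$$
Label the points so that $p_0=0$. Then $\tau_0$ is odd, and $\tau_i=p_i+\tau_0$ whenever $p_i\in P$.

For each critical value $v>w_0$, define a holomorphic function $A_v$ by
$$A_v(x^2)=\frac12\sum_{i:F(p_i)=v}\ \sum_\pm\psi(\tau_i(\pm x))\,\tau_i'(\pm x).$$
The decay of $\psi$ and Cauchy's estimates give $\sum_v\sup_{|y|\le2r^2}|A_v(y)|<\infty$.

The image of the measure $\psi(t)\,dt$ under $F$ has moments $O(w^m)$. Its Cauchy transform therefore extends holomorphically outside the disc of radius $w$. By Stieltjes inversion, the image measure vanishes on $(w,\infty)$. Computing its density gives
$$\sum_{v>\zeta}(v-\zeta)^{-1/2}A_v(v-\zeta)=0\qquad\text{for almost every }\zeta>w_0.\tag{22}$$

Suppose that some $A_v$ is nonzero. Let $l\ge0$ be the least order of vanishing at zero among the $A_v$, attained at $v^*$. Differentiate (22) $l$ times as a distribution. No point masses arise, because every $A_v$ vanishes to order at least $l$. We obtain an identity of the same form with functions $\tilde A_v$, where
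$$\sum_v\sup_{[0,r^2]}|\tilde A_v|<\infty,\qquad\tilde A_{v^*}(0)\ne0.$$

Integrate this identity over $v^*-\varepsilon<\zeta<v^*$ and divide by $2\sqrt\varepsilon$. The term indexed by $v$ is bounded by $\sup|\tilde A_v|$. As $\varepsilon\to0$, it tends to zero if $v\ne v^*$, and to $\tilde A_{v^*}(0)$ if $v=v^*$. Dominated convergence gives a contradiction.

Hence all $A_v$ vanish. For $v=F(0)$, this says that $\sum_{p\in P}\bigl(\psi(p+t)+\psi(p-t)\bigr)=0$ near $t=0$. Since $\psi$ is even and $P=-P$, the two sums are equal. The identity theorem extends the conclusion to the whole strip. ∎
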